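# Equitable Multi-Unit Auction Design at a Fixed Cost in Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller of a divisible good who knows only upper bounds on the bidders' values and must meet group quotas at every bid profile. Each bidder wants at most one unit, and truthful bidding must be a dominant strategy. For a single unit and equal value bounds, Wang, Koçyiğit, and Rujeerapaiboon guarantee a worst-case regret at most about 31% above the level attainable without a quota. We ask whether such a premium recurs with every unit sold or is paid only once. We show that it is paid only once. For any compact convex set of admissible group totals containing zero, we construct a mechanism whose regret is at most $1/e$ times the largest attainable revenue, plus $1-1/e$ times one value bound per group. Neither coefficient can be reduced in general. The mechanism randomizes the quantity offered, whereas every random common reserve price can incur an excess proportional to the supply. The fixed cost is unavoidable. When values lie in $[0,1]$, all bidders can be served, and the quotas equal the population shares, each quota adds at least $0.232$ to the optimal regret in the large-market limit. Finally, when one quota is pooled across simultaneous single-item auctions with distinct bidders, we determine the optimal regret up to an additive constant, for every equity level and all value bounds.

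## 1. Introduction

Public sellers often offer many units of a resource at once, such as apartments, licenses, or timber, and promise a share of the sales to a protected group (see, e.g., Athey et al. 2013). Such sales may be too rare to support an estimate of demand. The seller then needs an auction that keeps the promise at every bid profile and performs well without a prior.

Wang et al. (2025) formulate this problem for a single divisible item. They require the minority group to receive at least $\gamma$ times what the majority receives. They evaluate a mechanism by its worst-case regret, that is, its largest shortfall from the revenue of an equitable seller who knows the values. For values in $[0,1]$, the optimal regret without a quota is $1/e$. Their guarantee under a quota is, by numerical evaluation, at most $1.31/e$.

We ask how this premium behaves when the quota covers $K$ units. There is a reason to expect it to grow in proportion to $K$. A quota makes the groups complements, because every minority winner enables sales to the majority. Many minority bidders can be pivotal at once, and each then obtains a discount. We show that this effect is real for auctions with a common reserve price, and that the seller can confine it to less than one unit per group.

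Our results are as follows.

- We allow any number of groups, with value bounds $\overline v_g$, and any compact convex set of admissible group totals that contains zero. Let $\overline W$ be the largest attainable revenue. We prove that the optimal regret satisfies
$$\frac{\overline W}{e}-\frac1e\sum_g\overline v_g\;\le\;\operatorname{REG}^\star\;\le\;\frac{\overline W}{e}+\Big(1-\frac1e\Big)\sum_g\overline v_g .$$
The upper bound comes from a mechanism that randomizes the quantity offered and does not use the value bounds. The coefficient $1-1/e$ is the best possible over all instances.
- We show that the additive term survives when all groups are large. Suppose that there are $K$ units and $K$ bidders with values in $[0,1]$, and that $k-1$ of the $k$ groups are entitled to their population shares. Then $\operatorname{REG}^\star\ge K/e+0.232\,(k-1)$ for all large $K$, while the optimal regret without quotas is exactly $K/e$.
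- We pool the quota across $T$ simultaneous copies of the auction of Wang et al. (2025), each with its own bidders. We find the exact limit of the optimal regret per auction, with error $O(1/T)$, for every $\gamma$ and all value bounds.

These results concern sales of several units and do not improve the known guarantee for a single unit.

**Related Literature.** The closest work is Wang et al. (2025), whose equity constraint and regret criterion we adopt. Pai and Vohra (2012) and Fallah et al. (2024) study group quotas under a known prior. Without quotas, random prices and reserves minimize regret for one buyer (Bergemann and Schlag 2008) and for several additive buyers (Koçyiğit et al. 2024, Zhang 2022a). Anunrojwong (2027) solves the multi-unit problem for i.i.d. unit-demand buyers, also without quotas, and shifted equal-revenue distributions are his worst cases. We know of no earlier minimax regret bound for several units under an ex-post share quota.

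Several of our tools have precedents. Limiting supply in place of setting a reserve yields prior-independent guarantees under regularity assumptions (Roughgarden et al. 2020, Babaioff et al. 2026). Giving up a bounded number of trades to obtain truthful prices is the idea of McAfee (1992). The revenue loss from complementarity is familiar from public goods (Rob 1989, Mailath and Postlewaite 1990; see Zhang 2022b for a robust treatment), and Proposition 3 is a version of that argument. Our main lower bound mixes equal-revenue measures whose shift is a complex number. It is inspired by the signed mixtures that represent finite exchangeable laws (Kerns and Székely 2006).

**Organization.** Section 2 states the model. Section 3 treats identical units, Section 4 treats pooled auctions, and Section 5 evaluates the bounds in an example. Proofs are collected in Appendix A.

**Notation.** We write $x^+=\max\{x,0\}$, use $\log$ for the natural logarithm and $\mathbb I$ for indicators, and set $\iota=\sqrt{-1}$. The profile $(b,\boldsymbol v_{-i})$ is $\boldsymbol v$ with $v_i$ replaced by $b$.

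## 2. Problem Formulation

A finite set $\mathcal I$ of bidders is partitioned into observable groups $\mathcal I_1,\dots,\mathcal I_k$ of sizes $n_g\ge1$. Bidder $i\in\mathcal I_g$ has a private value $v_i\in[0,\overline v_g]$, where $\overline v_g>0$. She obtains utility $v_iq_i-m_i$ from receiving $q_i\in[0,1]$ units and paying $m_i$. The group totals of an allocation are $z_g(\boldsymbol q)=\sum_{i\in\mathcal I_g}q_i$.

Supply and equity requirements are described together by a compact convex set $\mathcal Z\subseteq\prod_g[0,n_g]$ with $\boldsymbol 0\in\mathcal Z$. A mechanism is a pair $(\boldsymbol q,\boldsymbol m)$ of bounded Borel functions of the bids. It is feasible if, for all bidders $i$, profiles $\boldsymbol v$, and reports $b$,

$$v_iq_i(\boldsymbol v)-m_i(\boldsymbol v)\ge v_iq_i(b,\boldsymbol v_{-i})-m_i(b,\boldsymbol v_{-i}),\tag{IC}$$

$$v_iq_i(\boldsymbol v)-m_i(\boldsymbol v)\ge0,\tag{IR}$$

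$$\boldsymbol z(\boldsymbol q(\boldsymbol v))\in\mathcal Z.\tag{Eq}$$

**Remark 1 (Minority Quota).** Let group 1 be the minority and group 2 the majority. A supply of $K\in\mathbb N$ units and an equity level $\gamma>0$ correspond to
$$\mathcal Z=\{\boldsymbol z\in[0,n_1]\times[0,n_2]:\ z_1+z_2\le K,\ z_1\ge\gamma z_2\}.\tag{1}$$
For $K=1$, this is the problem of Wang et al. (2025) with a common value bound within each group. We write $\delta=\gamma/(1+\gamma)$ for the minority's share and, following their notation, $\overline\ell=\delta\overline v_1+(1-\delta)\max\{\overline v_1,\overline v_2\}$.

**Remark 2 (Overlapping Quotas).** A bidder may belong to several protected categories. Taking the groups to be the nonempty cells of the Venn diagram of these categories, the model covers any system of lower and upper bounds on their shares.

A seller who knew the values would earn
$$W(\boldsymbol v)=\max\Big\{\sum_iv_iq_i:\ \boldsymbol q\in[0,1]^{\mathcal I},\ \boldsymbol z(\boldsymbol q)\in\mathcal Z\Big\}.$$
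The largest value of this benchmark is $\overline W=\max_{\boldsymbol z\in\mathcal Z}\sum_g\overline v_gz_g$. The regret of a mechanism at $\boldsymbol v$ is $\operatorname{REG}(\boldsymbol v)=W(\boldsymbol v)-\sum_im_i(\boldsymbol v)$, and we study
$$\operatorname{REG}^\star=\inf_{(\boldsymbol q,\boldsymbol m)\text{ feasible}}\ \sup_{\boldsymbol v}\ \operatorname{REG}(\boldsymbol v).$$

### Preliminaries

We use two lemmas. The first is standard.

**Lemma 1 (Myerson 1981).** *A mechanism satisfies* (IC) *and* (IR) *if and only if, for each $i$, the rule $q_i$ is non-decreasing in $v_i$ and*
$$m_i(\boldsymbol v)=v_iq_i(\boldsymbol v)-\int_0^{v_i}q_i(b,\boldsymbol v_{-i})\,db+m_i(0,\boldsymbol v_{-i}),\qquad m_i(0,\boldsymbol v_{-i})\le0 .$$

Raising $m_i(0,\boldsymbol v_{-i})$ to zero can only reduce regret. We therefore always use the payments
$$m_i(\boldsymbol v)=v_iq_i(\boldsymbol v)-U_i(\boldsymbol v),\qquad U_i(\boldsymbol v)=\int_0^{v_i}q_i(b,\boldsymbol v_{-i})\,db.\tag{2}$$

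The second lemma is the virtual value identity for shifted equal-revenue distributions, which remains valid for a complex shift. Let $a\in[0,1)$ and $\kappa\in\mathbb C$ satisfy $a+\operatorname{Re}\kappa>0$. Define the complex measure $\nu_{a,\kappa}$ on $[a,1]$ by $\nu_{a,\kappa}([b,1])=(a+\kappa)/(b+\kappa)$. It has total mass one, and it is a probability measure when $\kappa$ is real. Set $\psi_\kappa(v)=-\kappa$ for $v<1$ and $\psi_\kappa(1)=1$.

**Lemma 2.** *We have $\int v\,d\nu_{a,\kappa}=a+(a+\kappa)\log\frac{1+\kappa}{a+\kappa}$ and $\int\psi_\kappa\,d\nu_{a,\kappa}=a$. If bidder $i$ has value bound $1$, then for every $\boldsymbol v_{-i}$,*
$$\int m_i(\boldsymbol v)\,\nu_{a,\kappa}(dv_i)=\int\psi_\kappa(v_i)q_i(\boldsymbol v)\,\nu_{a,\kappa}(dv_i)-U_i(a,\boldsymbol v_{-i}).$$

## 3. Worst-Case Regret with Many Units

In this section we bound the optimal regret from below and construct a mechanism that meets the bound up to an additive term. We then show that such a term is necessary.

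### 3.1. Lower Bounds on the Regret

The first bound applies the single-buyer argument of Bergemann and Schlag (2008) to many bidders at once.

**Theorem 1 (Lower Bound).** *For every $\boldsymbol z\in\mathcal Z$, we have $\operatorname{REG}^\star\ge\frac1e\sum_g\lfloor z_g\rfloor\overline v_g$. In particular, $\operatorname{REG}^\star\ge\frac1e\big(\overline W-\sum_g\overline v_g\big)$.*

A natural attempt to match this bound is a *reserve auction*. It draws a common reserve $r\ge0$ independently of the bids, chooses an admissible allocation that maximizes $\sum_i(v_i-r)q_i$, and charges (2). The mechanism of Wang et al. (2025) is the reserve auction for $K=1$ in which $r$ has density $1/r$ on $[\overline\ell/e,\overline\ell]$.

**Proposition 1.** *Consider* (1) *with $\gamma=1$, $n_1=n_2=K/2$, and $\overline v_1=\overline v_2=1$. Every reserve auction has worst-case regret at least $0.388K$. For the density $1/r$ on $[1/e,1]$, the worst-case regret exceeds $0.530K$.*

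Since $1/e<0.368$, every distribution of the reserve leaves an excess proportional to $K$.

### 3.2. The Random-Quantity Mechanism and Its Regret

The idea is to randomize along the other axis of the demand curve. Selling $y$ units at the market-clearing price $p(y)$ earns $yp(y)$. Averaging over $y$ with density $1/y$ earns $\int p(y)\,dy$, the full value of the bidders in that range. Moreover, scaling all quantities by a common factor preserves the shares. What remains is to let the bids determine how the quantity is divided among the groups.

For integers $N\ge1$ and $y\ge0$, let
$$\rho_N(y)=\min\{y,\ (N-1)(N-y)^+\},$$
and let $\rho_0=0$. This is the revenue of a Vickrey auction of $y$ units when $N$ bidders have value $1$ and the others have value $0$. For $y>0$, define
$$\phi_0(y)=0,\qquad\phi_1(y)=\min\Big\{1,\frac1{ey}\Big\}\mathbb I_{\{y\le1\}},\qquad\phi_N(y)=\frac{\rho_N(y)}{y}\quad(N\ge2).$$
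Let $N_g(b)$ be the number of bids in group $g$ that exceed $b$, and set
$$p_g(y,\boldsymbol v)=\int_0^\infty\phi_{N_g(b)}(y)\,db,\qquad\Phi(\boldsymbol z,\boldsymbol v)=\sum_g\int_0^{z_g}p_g(y,\boldsymbol v)\,dy.$$
For $y>1$, the number $p_g(y,\boldsymbol v)$ is the average unit price in a Vickrey auction of $y$ units within group $g$. The special choice of $\phi_1$ gives partial credit to the group's highest bid, and it produces the sharp constant in Theorem 2.

The mechanism $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ is the average outcome of the following procedure.

1. Draw $s\in[1/e,1]$ with density $1/s$.
2. Let $\boldsymbol z^s(\boldsymbol v)$ be the maximizer of $\Phi(\cdot,\boldsymbol v)$ over $s\mathcal Z$ with the smallest Euclidean norm.
3. Rank the bidders in each group by decreasing bid, breaking ties by index. The bidder of rank $j$ in group $g$ receives $\min\{1,(z_g^s(\boldsymbol v)-j+1)^+\}$. Call this allocation $\boldsymbol q^s(\boldsymbol v)$.
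4. Charge the payments (2) associated with $\boldsymbol q^s$.

**Proposition 2.** *The procedure defines a feasible mechanism for each fixed $s$, and $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ is feasible.*

**Remark 3 (Implementation).** By Proposition 2, the seller may announce $s$ before the bidding. Step 2 is a concave program in $k$ variables, and no step uses the bounds $\overline v_g$.

**Theorem 2 (Upper Bound).** *At every profile $\boldsymbol v$, the regret of $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ satisfies*
$$\operatorname{REG}(\boldsymbol v)\le\frac{\overline W}{e}+\Big(1-\frac1e\Big)\sum_{g=1}^k\overline v_g.$$

### 3.3. Asymptotic Optimality and the Size of the Fixed Cost

By Theorems 1 and 2, the mechanism is within $\sum_g\overline v_g$ of the optimal regret, whatever the supply, the group sizes, and the quotas. For the minority quota, this gives the following.

**Corollary 1 (Approximation Factor).** *Consider* (1) *with $n_1,n_2\ge K$. For every $\gamma>0$,*
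$$-\frac{\overline v_1+\overline v_2}{e}\le\operatorname{REG}^\star-\frac{K\overline\ell}{e}\le\Big(1-\frac1e\Big)(\overline v_1+\overline v_2).$$
*If $\overline v_1=\overline v_2$, the regret of $(\hat{\boldsymbol q},\hat{\boldsymbol m})$ is at most $\big(1+2(e-1)/K\big)\operatorname{REG}^\star$.*

Indeed, $\overline W=K\overline\ell$ here, and the last claim uses $\boldsymbol z=(K,0)$ in Theorem 1. The next result shows that the coefficient $1-1/e$ cannot be lowered.

**Proposition 3.** *Let $n_g=\overline v_g=1$ for all $g$, and let $\mathcal Z=\{\boldsymbol z\in[0,1]^k:z_1=\dots=z_k\}$. Then*
$$\operatorname{REG}^\star\ge k-k^{2/3}=\frac{\overline W}{e}+\Big(1-\frac1e-k^{-1/3}\Big)\sum_g\overline v_g.$$

The groups in Proposition 3 are very small, and one might hope that the additive term vanishes when every group is large. To examine this, fix $k\ge2$ and positive rational shares $\delta_1,\dots,\delta_k$ summing to one. Let $K$ be such that all $\delta_gK$ are integers. The *proportional market* of size $K$ has $n_g=\delta_gK$, $\overline v_g=1$, and
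$$\mathcal Z=\Big\{\boldsymbol z\in\prod_g[0,n_g]:\ z_g\ge\delta_g\sum_hz_h\ \text{ for all }g<k\Big\}.$$
For $k=2$, this is an instance of (1).

Serving everyone is admissible, so the benchmark is $\sum_iv_i$ with or without the quotas. Without them, the optimal regret is exactly $K/e$, by Theorem 1 and the random posted price of Bergemann and Schlag (2008). The difference $\operatorname{REG}^\star-K/e$ is therefore due entirely to the quotas.

**Theorem 3 (The Fixed Cost Persists).** *In the proportional market with fixed shares,*
$$\liminf_{K\to\infty}\Big(\operatorname{REG}^\star-\frac Ke\Big)\ge c^\star(k-1),\qquad c^\star=\frac{3(e-1)}{2(e^2+e+1)}>0.232.$$

The proof shifts the groups' equal-revenue distributions in opposite directions, so that serving everyone remains optimal under the quotas. Each group's mean value is concave in its shift, so a real perturbation of the shifts lowers the regret. An imaginary perturbation raises it.

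For groups of equal size, a simpler random-quantity auction comes closer to this lower bound.

**Proposition 4.** *In the proportional market with all $\delta_g=1/k$,*
$$\limsup_{K\to\infty}\Big(\operatorname{REG}^\star-\frac Ke\Big)\le\frac{1-1/e}{2}\,k<0.317k.$$

We have not determined the exact constant between these two bounds.

## 4. Pooling the Quota across Auctions

An equity target may also cover a portfolio of different items. Consider $T$ single-item auctions that are cleared simultaneously. Each bidder takes part in one auction, and each auction has at least one bidder from each group. Minority and majority values are bounded by $\overline v_1$ and $\overline v_2$.

The allocations within each auction sum to at most one, and the quota $z_1\ge\gamma z_2$ applies to the totals over all auctions. The benchmark $W$ may pool the quota in the same way. Let $\operatorname{REG}_T^\star$ be the optimal worst-case regret under (IC) and (IR).

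Here we use the following mechanism. Draw $s\in[1/e,1]$ with density $1/s$. Among the allocations that distribute exactly $sT$ units, at most $(1-\delta)sT$ of them to the majority, choose one that maximizes $\sum_iv_iq_i$. Break ties by the smallest norm and charge (2).

**Theorem 4 (Pooled Quota).** *Let $\gamma>0$ and $T\ge1$, and put $\Delta=\overline v_1+\max\{\overline v_1,\overline v_2\}$.*

*(i) The mechanism above is feasible, and its regret is at most $T\overline\ell/e+2\Delta$.*

*(ii) We have $\operatorname{REG}_T^\star\ge\big(T\overline\ell-(\overline v_2-\overline v_1)^+\big)/e$. Hence $\operatorname{REG}_T^\star/T=\overline\ell/e+O(1/T)$.*

*(iii) Suppose that $\overline v_1=\overline v_2=1$ and $\delta T$ is an integer. Every feasible mechanism that meets the quota in each auction separately has worst-case regret at least $T\big(\delta/e+(1-\delta)e^{-(1-\delta)}\big)$ against the pooled benchmark.*

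The constant $\overline\ell/e$ appears as one term in the upper bound of Wang et al. (2025). Theorem 4 identifies it as the exact limiting regret per auction under pooling.

## 5. Numerical Illustration

The table evaluates our bounds on the worst-case regret per unit in the market of Proposition 1. By Theorem 1, no mechanism can go below $1/e\approx0.368$.

| Mechanism | $K=10$ | $K=100$ | $K=1000$ |
|---|---|---|---|
| Reserve with density $1/r$ (lower bound) | 0.530 | 0.530 | 0.530 |
| Any reserve auction (lower bound) | 0.388 | 0.388 | 0.388 |
| Random quantity (upper bound) | 0.495 | 0.381 | 0.370 |

The random-quantity guarantee is below the first row for all $K\ge8$ and below the second for all $K\ge64$.

## Appendix

## A. Proofs

**Proof of Lemma 2.** Write $\nu=\nu_{a,\kappa}$. Its mean is $a+\int_a^1\nu([b,1])\,db$, which gives the first formula. Its atom at $1$ has mass $(a+\kappa)/(1+\kappa)$, which gives $\int\psi_\kappa\,d\nu=a$. On $[a,1)$ it has density $(a+\kappa)/(b+\kappa)^2$. Hence, suppressing $\boldsymbol v_{-i}$ and using Fubini's theorem,
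$$\int\big(U_i(v)-U_i(a)\big)\,\nu(dv)=\int_a^1q_i(b)\,\nu([b,1])\,db=\int_{[a,1)}(b+\kappa)\,q_i(b)\,\nu(db).$$
Substituting into (2) gives the payment identity. ∎

**Proof of Theorem 1.** Call $\lfloor z_g\rfloor$ bidders of each group $g$ active. Give the active bidders independent values with $v_i/\overline v_g\sim\nu_{1/e,0}$, and give all others the value zero. Since $z_g\le n_g$, some allocation with totals $\boldsymbol z$ serves every active bidder in full. Thus $W$ is the sum of the active values.

By Lemma 2, after rescaling, an active bidder has mean value $2\overline v_g/e$ and expected payment at most $\overline v_g/e$. The other bidders pay nothing. The expected regret is therefore at least $\frac1e\sum_g\lfloor z_g\rfloor\overline v_g$. The second claim follows by taking a $\boldsymbol z$ that attains $\overline W$. ∎

**Proof of Proposition 1.** Let all values equal $x$, so that $W=Kx$, and fix $r$. We claim that the revenue, divided by $K/2$, is at most
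$$\big(r+(2r-x)^+\big)\mathbb I_{\{x\ge r\}}.\tag{3}$$
If $x<r$, nothing is sold. If $x=r$, the claim follows from (IR).

Suppose that $x>r$. A majority bidder receives a full unit at any bid above $r$, so she pays at most $r$. Now let a minority bidder $i$ bid $b>(2r-x)^+$. Every admissible allocation has $z_2\le z_1\le K/2-(1-q_i)$. Its objective is thus below that of serving everyone by at least $(1-q_i)(b+x-2r)$. She therefore receives a full unit at every such bid and pays at most $(2r-x)^+$. This proves (3).

Let $x$ have density $1$ on $[0.4,1)$ and an atom of mass $0.4$ at $1$, so that $\mathbb E[x]=0.82$. For $r\le1/2$, the mean of (3) is at most $\frac12+\mathbb E[1-x]=0.68$. For $r>1$ it is zero. For $r\in[1/2,1]$ it equals
$$0.4(3r-1)+\int_r^1(3r-x)\,dx=0.864-2.5(r-0.84)^2.$$
For every $r$, the expected regret is thus at least $\frac K2(1.64-0.864)=0.388K$.

For the second claim, take $x=1$. Under the density $1/r$, the mean of (3) is $2-1/e-\log2$. The regret is at least $\frac K2(1/e+\log2)>0.530K$. ∎

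**Proof of Proposition 2.** Each $\phi_N$ is non-increasing and left-continuous, and
$$0\le\phi_N(y)\le\mathbb I_{\{y\le N\}}\le\phi_{N+1}(y).\tag{4}$$
Thus $\Phi$ is continuous, $\Phi$ is concave in $\boldsymbol z$, and $p_g$ is non-decreasing in every bid of group $g$.

The maximizers in Step 2 form a nonempty compact convex set, so $\boldsymbol z^s$ is well defined. It is Borel in $(s,\boldsymbol v)$, because it is the limit as $\varepsilon\downarrow0$ of the unique maximizers of $\Phi-\varepsilon\|\boldsymbol z\|^2$, and these are continuous in $(s,\boldsymbol v)$. Since $\mathcal Z$ is convex and contains zero, $s\mathcal Z\subseteq\mathcal Z$ and (Eq) holds.

We claim that $z_g^s$ is non-decreasing in each bid of group $g$. Let $\boldsymbol v'$ arise from $\boldsymbol v$ by raising such a bid, and put $\boldsymbol z=\boldsymbol z^s(\boldsymbol v)$ and $\boldsymbol z'=\boldsymbol z^s(\boldsymbol v')$. The difference $\Phi(\cdot,\boldsymbol v')-\Phi(\cdot,\boldsymbol v)$ is a non-decreasing function of the $g$th coordinate alone. If $z_g'<z_g$, then
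$$0\le\Phi(\boldsymbol z,\boldsymbol v)-\Phi(\boldsymbol z',\boldsymbol v)\le\Phi(\boldsymbol z,\boldsymbol v')-\Phi(\boldsymbol z',\boldsymbol v')\le0.$$
Both points are then maximizers at both profiles, and the tie-breaking rule forces $\boldsymbol z=\boldsymbol z'$. This contradiction proves the claim.

A higher bid therefore weakly improves the bidder's rank and weakly raises her group's total. Hence $q_i^s$ is non-decreasing in $v_i$, and Lemma 1 gives (IC) and (IR). All three constraints are preserved by averaging over $s$. ∎

**Proof of Theorem 2.** Fix $\boldsymbol v$ and let $V(s)=\max_{\boldsymbol z\in s\mathcal Z}\Phi(\boldsymbol z,\boldsymbol v)$. We read $y\,p_g(y,\boldsymbol v)$ as zero at $y=0$.

*Step 1 (Revenue for fixed $s$).* Write $z_g=z_g^s(\boldsymbol v)$. By (2), group $g$ pays
$$\int_0^\infty\sum_{i\in\mathcal I_g:\,v_i>b}\big(q_i^s(\boldsymbol v)-q_i^s(b,\boldsymbol v_{-i})\big)\,db.$$
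Take a $b$ that differs from all bids, and let $N=N_g(b)$. The $N$ bidders in the sum receive $\min\{z_g,N\}$ in total. If one of them lowers her bid to $b$, her rank becomes $N$. By the previous proof, her group's total does not rise. The integrand is therefore at least
$$\min\{z_g,N\}-N\min\{1,(z_g-N+1)^+\}=\rho_N(z_g).$$
By definition, $\rho_N(y)\ge y\phi_N(y)-\frac1e\mathbb I_{\{N=1\}}$. The total revenue for fixed $s$ is thus at least
$$\sum_gz_g^s\,p_g(z_g^s,\boldsymbol v)-B,\qquad B=\frac1e\sum_g\int_0^\infty\mathbb I_{\{N_g(b)=1\}}\,db.\tag{5}$$

*Step 2 (Averaging over $s$).* Since $0\le p_g\le\overline v_g$, the function $V$ is Lipschitz and $V(1/e)\le\overline W/e$. For $s'<s$, the point $(s'/s)\boldsymbol z^s$ lies in $s'\mathcal Z$, so
$$V(s)-V(s')\le\sum_g\int_{z_g^ss'/s}^{z_g^s}p_g(y,\boldsymbol v)\,dy.$$
Divide by $s-s'$ and let $s'\uparrow s$. Left-continuity of $p_g$ gives $sV'(s)\le\sum_gz_g^s\,p_g(z_g^s,\boldsymbol v)$ wherever $V$ is differentiable. Integrating (5) against $ds/s$ yields
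$$\sum_i\hat m_i(\boldsymbol v)\ge V(1)-V(1/e)-B\ge V(1)-\overline W/e-B.\tag{6}$$

*Step 3 (Comparison with the benchmark).* Let $\boldsymbol z^*$ be the totals of an allocation that attains $W(\boldsymbol v)$. Then $W(\boldsymbol v)=\sum_g\int_0^\infty\min\{z_g^*,N_g(b)\}\,db$. By (4),
$$W(\boldsymbol v)-V(1)\le W(\boldsymbol v)-\Phi(\boldsymbol z^*,\boldsymbol v)\le\sum_g\int_0^\infty d_{N_g(b)}\,db,\qquad d_N=\int_0^N\big(1-\phi_N(y)\big)\,dy.$$
We have $d_0=0$ and $d_1=1-2/e$. For $N\ge2$, the substitution $y=N-1+u$ gives
$$d_N=\int_0^1\frac{Nu}{N-1+u}\,du\le\int_0^1\frac{2u}{1+u}\,du=2-2\log2<1-\frac1e.$$
Thus $d_N+\frac1e\mathbb I_{\{N=1\}}\le(1-\frac1e)\mathbb I_{\{N\ge1\}}$ for all $N$. Since $N_g(b)=0$ for $b\ge\overline v_g$, we obtain
$$W(\boldsymbol v)-V(1)+B\le\Big(1-\frac1e\Big)\sum_g\overline v_g.$$
Together with (6), this proves the theorem. ∎

**Proof of Proposition 3.** Here $W(\boldsymbol v)=\sum_iv_i$ and $\overline W=k$. Draw the values independently from $\nu_{0,\kappa}$ with $\kappa=k^{1/3}$. Each value has mean $\kappa\log(1+1/\kappa)\ge1-1/(2\kappa)$, and each $\psi_\kappa(v_i)$ has mean $0$ and variance $\kappa$. All bidders receive the same allocation, so Lemma 2 bounds the expected revenue by
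$$\mathbb E\Big[\Big(\sum_i\psi_\kappa(v_i)\Big)^+\Big]=\frac12\,\mathbb E\Big|\sum_i\psi_\kappa(v_i)\Big|\le\frac12\sqrt{k\kappa}.$$
The expected regret is at least $k-k/(2\kappa)-\sqrt{k\kappa}/2=k-k^{2/3}$. ∎

**Proof of Theorem 3.** Put $A=(e-1)^2/e$ and $J=(e^3-1)/(3e)$, so that $c^\star=A/(2J)$. We average the regret against a real weight function that is positive outside a negligible event.

*Step 1 (The weight).* Equip the space $\mathcal H=\{\boldsymbol t\in\mathbb R^k:\sum_g\delta_gt_g=0\}$ with the norm $\|\boldsymbol t\|^2=\sum_g\delta_gt_g^2$. Let $u_1,\dots,u_{k-1}$ be orthonormal coordinates on it. Fix $R>0$ and $\eta\in(0,1)$. Let $\Pi_R$ be the probability measure on $\mathcal H$ with density proportional to
$$e^{-J\|\boldsymbol t\|^2/2}\prod_{j=1}^{k-1}\big(1-|u_j|/R\big)^+.$$
Let $\Pi$ be the sum of $(1-\eta)\Pi_R$ and an atom of mass $\eta$ at zero. It is symmetric and compactly supported.

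Below, $K$ is large. All $O(\cdot)$ and $o(\cdot)$ terms refer to $K\to\infty$ with $R$, $\eta$, and the shares fixed. They are uniform over mechanisms, profiles, and $\boldsymbol t\in\operatorname{supp}\Pi$.

Set $\kappa_g=K^{-1/4}\delta_k$ for $g<k$ and $\kappa_k=K^{-1/4}(\delta_k-1)$, and let $a_g=(1+\kappa_g)/e-\kappa_g$. Then
$$\sum_g\delta_g\kappa_g=0,\qquad\sum_gn_ga_g=\frac Ke,\qquad\kappa_g-\kappa_k=K^{-1/4}\quad(g<k).\tag{7}$$
For $\boldsymbol t\in\mathcal H$, put $\zeta_g=\iota t_g/\sqrt K$. Let $\mu_{\boldsymbol t}$ be the product measure whose factor for each $i\in\mathcal I_g$ is $\nu_{a_g,\kappa_g+\zeta_g}$. Then $\mu_{\boldsymbol 0}$ is a probability measure, and $\mathbb E$ denotes expectation under it. With $L_{\boldsymbol t}=d\mu_{\boldsymbol t}/d\mu_{\boldsymbol 0}$, define
$$\Lambda(\boldsymbol v)=\int L_{\boldsymbol t}(\boldsymbol v)\,\Pi(d\boldsymbol t),\qquad\xi_g(\boldsymbol v)=\int(\kappa_g+\zeta_g)L_{\boldsymbol t}(\boldsymbol v)\,\Pi(d\boldsymbol t).$$
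These functions are real, because replacing $\boldsymbol t$ by $-\boldsymbol t$ conjugates the integrands. Moreover, $\mathbb E[\Lambda]=1$, and $\sum_g\delta_g\xi_g=0$ at every profile.

*Step 2 (Positivity).* Let $\omega(v)=2$ for $v<1$ and $\omega(1)=1$. Bidder $i\in\mathcal I_g$ contributes to $L_{\boldsymbol t}$ the factor
$$\Big(1+\frac{\zeta_g}{a_g+\kappa_g}\Big)\Big(1+\frac{\zeta_g}{v_i+\kappa_g}\Big)^{-\omega(v_i)}.$$
The denominators are bounded away from zero. Expanding the logarithms to second order gives
$$L_{\boldsymbol t}(\boldsymbol v)=\exp\Big(\iota S_{\boldsymbol v}(\boldsymbol t)+\frac12\sum_g\delta_gt_g^2H_g(\boldsymbol v)+O(K^{-1/2})\Big).$$
Here $S_{\boldsymbol v}$ is a real linear function of $\boldsymbol t$, and
$$H_g(\boldsymbol v)=\frac1{n_g}\sum_{i\in\mathcal I_g}\Big(\frac1{(a_g+\kappa_g)^2}-\frac{\omega(v_i)}{(v_i+\kappa_g)^2}\Big).$$
The summands of $H_g$ are uniformly bounded. Hence $L_{\boldsymbol t}=O(1)$, and at every profile
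$$\Lambda=O(1),\qquad\xi_g=\kappa_g\Lambda+O(K^{-1/2}).\tag{8}$$
Direct integration, using $1+\kappa_g=e(a_g+\kappa_g)$, gives
$$\mathbb E[H_g]=\frac1{3(a_g+\kappa_g)^2}-\frac{a_g+\kappa_g}{3(1+\kappa_g)^3}=\frac J{(1+\kappa_g)^2}.$$

Let $\mathcal G$ be the event that $|H_g-\mathbb E[H_g]|\le K^{-1/4}$ for all $g$. By Hoeffding's inequality, its complement has probability $O(e^{-c\sqrt K})$ for some $c>0$. On $\mathcal G$,
$$L_{\boldsymbol t}(\boldsymbol v)=e^{\iota S_{\boldsymbol v}(\boldsymbol t)}\,e^{J\|\boldsymbol t\|^2/2}+o(1).$$
When the leading term is integrated against $\Pi_R$, the Gaussian factors cancel. What remains is a positive multiple of a product of Fourier transforms of the function $(1-|u|/R)^+$. These transforms are Fejér kernels and are non-negative. Since $L_{\boldsymbol 0}=1$, we conclude that $\Lambda\ge\eta-o(1)\ge\eta/2$ on $\mathcal G$. By (7) and (8), for large $K$,
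$$\Lambda\ge|\xi_g|\quad\text{and}\quad\xi_g\ge\xi_k\qquad\text{on }\mathcal G,\text{ for all }g.\tag{9}$$

*Step 3 (The weighted revenue).* Fix a feasible mechanism. For $i\in\mathcal I_g$, let $\Psi_i=\Lambda$ if $v_i=1$ and $\Psi_i=-\xi_g$ otherwise. Apply Lemma 2 under each $\mu_{\boldsymbol t}$ and integrate over $\Pi$. This gives $\mathbb E[\Psi_i]=a_g$ and
$$\mathbb E[\Lambda m_i]=\mathbb E[\Psi_iq_i]-\mathbb E[\Lambda\,U_i(a_g,\boldsymbol v_{-i})].$$
Summing over the bidders and using (7),
$$\mathbb E\Big[\Lambda\sum_im_i\Big]=\frac Ke-\mathbb E[Y],\qquad Y=\sum_g\sum_{i\in\mathcal I_g}\Big(\Psi_i(1-q_i)+\Lambda\,U_i(a_g,\boldsymbol v_{-i})\Big).$$
On $\mathcal G$, the terms involving $U_i$ are non-negative. Also, by (9), (Eq), and $\sum_g\delta_g\xi_g=0$,
$$\sum_i\Psi_i(1-q_i)\ge-\sum_g\xi_g(n_g-z_g)=\sum_g\xi_gz_g=\sum_{g<k}(\xi_g-\xi_k)\Big(z_g-\delta_g\sum_hz_h\Big)\ge0.$$
So $Y\ge0$ on $\mathcal G$. Outside $\mathcal G$, we have $Y=O(K)$ by (8). Therefore
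$$\mathbb E\Big[\Lambda\sum_im_i\Big]\le\frac Ke+o(1).\tag{10}$$

*Step 4 (The weighted benchmark).* Let $M_g(\zeta)$ be the mean of $\nu_{a_g,\kappa_g+\zeta}$. By Lemma 2, it is analytic and bounded on a disc around zero, uniformly in $K$. Differentiating gives
$$M_g(0)=2a_g+\kappa_g,\qquad M_g'(0)=\frac1e,\qquad M_g''(0)=-\frac A{1+\kappa_g}.$$
In $\sum_gn_gM_g(\zeta_g)$, the constant terms add up to $2K/e$ by (7). The linear terms cancel because $\boldsymbol t\in\mathcal H$. Since $\zeta_g^2=-t_g^2/K$, the quadratic terms add up to $\frac A2\|\boldsymbol t\|^2+o(1)$. The remainder is $O(K^{-1/2})$. Hence
$$\mathbb E\Big[\Lambda\sum_iv_i\Big]=\frac{2K}e+\frac A2\int\|\boldsymbol t\|^2\,\Pi(d\boldsymbol t)+o(1).\tag{11}$$

*Step 5 (Conclusion).* Under the payments (2), we have $0\le\operatorname{REG}(\boldsymbol v)\le K$. The weight $\Lambda$ is bounded, has mean one, and is positive on $\mathcal G$. Thus $\mathbb E[\Lambda^+]=1+O(e^{-c\sqrt K})$, and
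$$\mathbb E[\Lambda\operatorname{REG}]\le\sup_{\boldsymbol v}\operatorname{REG}(\boldsymbol v)+o(1).$$
Combining this with (10) and (11) gives
$$\liminf_{K\to\infty}\Big(\operatorname{REG}^\star-\frac Ke\Big)\ge\frac A2(1-\eta)\int\|\boldsymbol t\|^2\,\Pi_R(d\boldsymbol t).$$
As $R\to\infty$, the integral tends to the Gaussian second moment $(k-1)/J$ by dominated convergence. Letting $\eta\downarrow0$ completes the proof. ∎

**Proof of Proposition 4.** Let $n=K/k$ be large. As in the secretary problem, let $j_0$ be the least positive integer with $\sum_{j=j_0}^{n-1}1/j\le1$. Put $\theta=1-\sum_{j=j_0}^{n-1}1/j$, so that $0\le\theta<1/(j_0-1)$.

Draw each $j\in\{j_0,\dots,n-1\}$ with probability $1/j$, and draw $j=j_0-1$ with probability $\theta$. In every group, sell $j$ units to the $j$ highest bidders at the $(j+1)$st highest bid. This mechanism is feasible, because all groups receive the same total.

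A group with ordered values $v_{(1)}\ge\dots\ge v_{(n)}$ pays $\sum_{j>j_0}v_{(j)}+\theta(j_0-1)v_{(j_0)}$ on average. It therefore contributes at most $j_0-\theta(j_0-1)$ to the regret. The midpoint rule gives $1-\theta=\log\frac{n-1/2}{j_0-1/2}+O(n^{-2})$. Since $\theta=O(1/n)$,
$$j_0-\theta(j_0-1)=\tfrac12+\big(j_0-\tfrac12\big)e^{-\theta}+O(1/n)=\frac ne+\frac{1-1/e}2+O(1/n).$$
Summing over the $k$ groups proves the claim. ∎

**Proof of Theorem 4.** (i) Let $\boldsymbol q^s$ be the allocation chosen for a given $s$. It gives the minority at least $\delta sT$ units, so it meets the quota. It maximizes a linear function over a set that does not depend on the bids, so $q_i^s$ is non-decreasing in $v_i$. Measurability follows as in Proposition 2. The mechanism is thus feasible.

*Step 1 (A linear program).* Divide the supply into two lots. Lot 1 is open to minority bidders only, and lot 2 is open to everyone. For $\boldsymbol y\in\mathbb R_+^2$, let $F(\boldsymbol y)$ be the largest total value obtainable with at most $y_l$ units from lot $l$ and at most one unit in each auction. Linear programming duality gives
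$$F(\boldsymbol y)=\min_{\boldsymbol\pi\ge\boldsymbol 0}\ \boldsymbol y\cdot\boldsymbol\pi+\sum_{\tau=1}^Tu_\tau(\boldsymbol\pi),\qquad u_\tau(\boldsymbol\pi)=\max_{i,\,l}\,(v_i-\pi_l)^+ .$$
The maximum is over the bidders $i$ in auction $\tau$ and the lots $l$ open to $i$. In particular, $F$ is concave and non-decreasing.

Put $\boldsymbol y^0=(\delta T,(1-\delta)T)$ and $\boldsymbol 1=(1,1)$. Every allocation available to the mechanism at $s$ can be split into a feasible solution for $F(s\boldsymbol y^0)$. Conversely, every feasible solution can be completed to such an allocation by giving more to minority bidders. Hence, at every profile, $\boldsymbol q^s$ is optimal for $F(s\boldsymbol y^0)$. The same completion shows that $W\le F(\boldsymbol y^0)$. The value bounds give $F(s\boldsymbol y^0)\le sT\overline\ell$ and $F(\boldsymbol y+\boldsymbol 1)\le F(\boldsymbol y)+\Delta$.

*Step 2 (Price floors).* Fix $s$ and $\boldsymbol v$, let $\boldsymbol y=s\boldsymbol y^0$, and let $\boldsymbol\pi^+$ minimize the dual objective $D^+$ of $F(\boldsymbol y+\boldsymbol 1)$. For a bidder $i$ in auction $\tau$, let $\beta_i$ be the least $\pi_l^+$ over the lots open to her. We claim that $q_i^s(b,\boldsymbol v_{-i})=0$ for every report $b<\beta_i$. The argument is the lattice comparison of Topkis (1978).

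Let $D$ be the dual objective for capacities $\boldsymbol y$ at the profile $(b,\boldsymbol v_{-i})$, and let $\tilde u_\tau$ be its term for auction $\tau$. Each auction's term $u$ satisfies
$$u(\boldsymbol\pi\wedge\boldsymbol\pi')=\max\{u(\boldsymbol\pi),u(\boldsymbol\pi')\},\qquad u(\boldsymbol\pi\vee\boldsymbol\pi')\le\min\{u(\boldsymbol\pi),u(\boldsymbol\pi')\}.$$
So $D$ is submodular. Moreover, $D^+-D=(\pi_1+\pi_2+u_\tau)-\tilde u_\tau$ is non-decreasing in $\boldsymbol\pi$. If $\boldsymbol\pi$ minimizes $D$, then
$$D(\boldsymbol\pi\vee\boldsymbol\pi^+)-D(\boldsymbol\pi)\le D(\boldsymbol\pi^+)-D(\boldsymbol\pi\wedge\boldsymbol\pi^+)\le D^+(\boldsymbol\pi^+)-D^+(\boldsymbol\pi\wedge\boldsymbol\pi^+)\le0.$$
Thus $D$ has a minimizer that is at least $\boldsymbol\pi^+$ in each coordinate. By complementary slackness, a bidder who receives part of lot $l$ bids at least $\pi_l^+$. This proves the claim.

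*Step 3 (Revenue).* By the claim and monotonicity,
$$U_i(\boldsymbol v)\le q_i^s(\boldsymbol v)\,(v_i-\beta_i)^+\le q_i^s(\boldsymbol v)\,u_\tau(\boldsymbol\pi^+).$$
The utilities therefore sum to at most $\sum_\tau u_\tau(\boldsymbol\pi^+)=F(\boldsymbol y+\boldsymbol 1)-(\boldsymbol y+\boldsymbol 1)\cdot\boldsymbol\pi^+$. The total value allocated is $F(\boldsymbol y)$, so the revenue for fixed $s$ is at least $\boldsymbol y\cdot\boldsymbol\pi^+-\Delta$.

The concave Lipschitz function $G(s)=F(s\boldsymbol y^0+\boldsymbol 1)$ has supergradient $\boldsymbol y^0\cdot\boldsymbol\pi^+$. Hence $\boldsymbol y\cdot\boldsymbol\pi^+=sG'(s)$ for almost every $s$. Averaging against $ds/s$, the revenue is at least
$$G(1)-G(1/e)-\Delta\ge W-T\overline\ell/e-2\Delta.$$

(ii) Make one bidder active in each auction. If $\overline v_2>\overline v_1$, choose her from the majority in $\lfloor(1-\delta)T\rfloor$ auctions. In all other cases, choose her from the minority. Serving all active bidders meets the quota. With the values used in the proof of Theorem 1, the expected regret is at least
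$$\frac1e\Big(T\overline v_1+\lfloor(1-\delta)T\rfloor(\overline v_2-\overline v_1)^+\Big)\ge\frac1e\Big(T\overline\ell-(\overline v_2-\overline v_1)^+\Big).$$

(iii) In $\delta T$ auctions, give one minority bidder a value drawn from $\nu_{1/e,0}$. In the others, give one majority bidder a value drawn from $\nu_{a,0}$ with $a=e^{-(1-\delta)}$. The draws are independent and all other values are zero, so $W$ is the sum of the values.

Each auction of the first kind contributes at least $1/e$ to the expected regret. In an auction of the second kind, the active bidder has mean value $a+(1-\delta)a$ and receives at most $1-\delta$ units. By Lemma 2, she pays at most $(1-\delta)a$ on average. Each such auction therefore contributes at least $a$, and the claim follows. ∎
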